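# When Can the Approximation Gap of Partial AUC Optimization Be Closed? The Exact Cost of Instance-Wise Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for AUC and partial AUC (PAUC) rewrite a pairwise risk as a minimax problem whose objective averages over single instances. The standard reformulations use the squared loss. We determine which losses admit one, and at what cost. For a loss of interaction rank $r$, an exact formulation of AUC with alternating blocks of $d_1,\dots,d_h$ auxiliary variables exists if and only if $r+1\le\prod_{j<h}(d_j+1)$. PAUC needs at most two more variables. The theorem covers all bounded formulations definable in an o-minimal structure, including families whose bias vanishes asymptotically. Hence a continuous margin loss admits a formulation exactly when it is an exponential polynomial. For other losses we study the unavoidable gap. One explicit formulation is optimal up to logarithmic factors among all Lipschitz min-max formulations, for every monotone loss. For convex losses, the optimal worst-case gap with $d$ variables and a concave inner problem is $\Theta(d^{-2})$. We also find the optimal trade-off between smoothing bias and per-instance weights.

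**Index Terms:** AUC Optimization, Partial AUC, Minimax Reformulation, Lower Bounds

## 1 Introduction

AUC risks average a loss over positive-negative pairs. For the squared loss, Ying, Wen and Lyu [2] removed the pairs by introducing three auxiliary variables. Their identity underlies much of stochastic and deep AUC optimization [3].

Jiang et al. [1] carried this idea to one-way and two-way partial AUC (OPAUC and TPAUC), again for the squared loss. One of their formulations has a few global variables and a smoothing bias $O(1/\kappa)$. The other has no bias but uses a weight for each instance. For other losses they suggest the polynomial approximation of [4].

Their work raises two questions. Can the gap be closed for the logistic, hinge or squared hinge loss, perhaps with more alternations of min and max? And must one choose between bias and many variables?

**This paper characterizes the losses whose gap can be closed, and quantifies the gap for the others.**

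*Table 1. Comparison with earlier instance-wise formulations.*

| Question | Earlier work | This paper |
|---|---|---|
| Exact formulations | Constructions for particular losses [1], [2], [4] | Exist iff the interaction rank is finite |
| Number of variables | Upper bounds | Exact for AUC, within two for PAUC |
| Gap for an arbitrary monotone loss | No optimality result | One near-optimal formulation |
| Gap for convex losses, $d$ variables | $O(d^{-1/2})$ by Bernstein polynomials [4] | $\Theta(d^{-2})$ |
| Smoothing bias, $d$ dual variables, $n$ negatives | $O(1/\kappa)$, or zero with $d\approx n$ [1] | $\Theta((1-d/n)/\kappa)$ for $d\le n-2$ |

Our contributions are the following.

- We find the exact number of auxiliary variables for every pattern of alternation (Thm. 1). This classifies the losses that admit a formulation (Coro. 1).
- We give a single formulation that nearly matches every Lipschitz min-max formulation of the same loss (Thm. 2).
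- For concave inner problems, we prove matching bounds for convex losses (Thm. 3) and for smoothing (Thm. 4).

Sec. 2 reviews related work and Sec. 3 fixes the setting. Sec. 4 treats exact formulations, Sec. 5 treats approximate ones, and Sec. 6 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Instance-Wise AUC Optimization

The identity of [2] has been used with deep networks and modified into a margin objective, which is no longer a pairwise risk; see [3]. General convex losses were approximated by Bernstein polynomials in [4]. The choice of loss matters: Chen et al. [5] argue that the squared hinge has advantages over the squared loss in training. We know of no earlier lower bound on the size of a minimax reformulation of a pairwise risk.

### 2.2 PAUC Optimization

Zhu et al. [6] handle general losses with one threshold per positive instance, but keep the pairs. Shao et al. [7] and Jiang et al. [1] remove the pairs by combining [2] with the threshold formula for top-$k$ averages [8].

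### 2.3 Lower Bounds and Techniques

Elicitation complexity [9] counts variables under a single minimization. Hessian rank bounds smooth and algebraic communication [10], [11]. Those arguments do not cover alternation, which we show can reduce the count exponentially.

Our main lemma is a second-order companion to the projection formula of [12] and the tame envelope formula of [13]. Our construction adapts the guess-and-challenge recursion of alternating computation [14]. Thm. 2 uses a density-restoring step from communication complexity [15]. Thms. 3 and 4 use the widths of the $\ell_1$ ball [16], the Hobby–Rice parametrization [17], and the Borsuk–Ulam method for nonlinear widths [18].

## 3 Preliminaries

### 3.1 Notations

As in [1], scores lie in $[0,1]$. Let $\mathcal M$ be the finitely supported probability measures on $[0,1]$, and $\mathcal M_m$ those with at most $m$ atoms. A scorer and a dataset determine the distributions $\mu,\nu\in\mathcal M$ of positive and negative scores. For a signed measure $\sigma$, write $\|\sigma\|$ for its total variation norm and $C_\sigma(z)=\sigma((-\infty,z])$.

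A loss is a bounded function $\ell(s,t)$ of a positive score $s$ and a negative score $t$. It is *monotone* if it is nonincreasing in $s$ and nondecreasing in $t$. It is a *margin loss* if $\ell(s,t)=\varphi(s-t)$. Put
$$B(\sigma,\sigma')=\iint\ell(s,t)\,d\sigma(s)\,d\sigma'(t).$$

The *interaction rank* $r\in\{0,1,\dots,\infty\}$ is the supremum of the ranks of the finite submatrices of
$$\bar\ell(s,t)=\ell(s,t)-\ell(s,0)-\ell(0,t)+\ell(0,0).$$
The squared and exponential losses have $r=1$.

### 3.2 Standard AUC and Partial AUCs

Fix $\alpha,\beta\in(0,1]$. Let $\mu^\alpha$ be the lowest $\alpha$-fraction of $\mu$ and $\nu^\beta$ the highest $\beta$-fraction of $\nu$. Both are normalized, and a boundary atom is split if necessary. The risk is
$$R(\mu,\nu)=B(\mu^\alpha,\nu^\beta).$$
This is the TPAUC risk. It is the OPAUC risk if $\alpha=1$, and the AUC risk if $\alpha=\beta=1$. Padding with easy instances gives
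$$R\big(\alpha\mu+(1-\alpha)\delta_1,\ \beta\nu+(1-\beta)\delta_0\big)=B(\mu,\nu).\tag{1}$$

For thresholds $a,b\in[0,1]$, define signed measures of mass one by
$$\int\phi\,d\mu_a=\int\frac{\phi(s\wedge a)-(1-\alpha)\phi(a)}{\alpha}\,d\mu(s),\qquad \int\phi\,d\nu_b=\int\frac{\phi(t\vee b)-(1-\beta)\phi(b)}{\beta}\,d\nu(t).$$
These integrals are averages over single instances. Also $\|\mu_a\|\le2/\alpha$ and $\|\nu_b\|\le2/\beta$. Let
$$e_+(a)=\max\{0,\ \mu[0,a)-\alpha,\ \alpha-\mu[0,a]\},\qquad e_-(b)=\max\{0,\ \nu(b,1]-\beta,\ \beta-\nu[b,1]\}.$$
Both vanish at the corresponding quantiles.

**Lemma 1 (Thresholds).** *We have $\|\mu_a-\mu^\alpha\|=2e_+(a)/\alpha$ and $\|\nu_b-\nu^\beta\|=2e_-(b)/\beta$. Moreover $C_{\mu_a-\mu^\alpha}\ge0\ge C_{\nu_b-\nu^\beta}$. For monotone $\ell$ and every $\rho\in\mathcal M$, both $B(\mu_a-\mu^\alpha,\rho)$ and $B(\rho,\nu_b-\nu^\beta)$ are nonnegative.*

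### 3.3 Instance-Wise Formulations

**Definition 1.** A *formulation of type* $(d_1,\dots,d_h)$, with all $d_j\ge1$, is an expression
$$\mathrm{Val}(\mu,\nu)=\mathop{Q_1}_{u_1}\cdots\mathop{Q_h}_{u_h}\Big\{\int F(u,s)\,d\mu(s)+\int G(u,t)\,d\nu(t)\Big\}.$$
The $Q_j$ alternate between $\inf$ and $\sup$. The block $u_j$ ranges over a nonempty subset of $\mathbb R^{d_j}$, which may depend on earlier blocks. The integrands $F,G$ are bounded. Neither they nor the feasible sets depend on $(\mu,\nu)$. The expression in braces is the *payoff*, and the *gap* is $\sup_{\mu,\nu}|\mathrm{Val}-R|$. The formulation is *exact* if its gap is zero.

A fixed class prior and additive constants can be absorbed in $F,G$. By continuity in the weights, the gap is unchanged if we allow only rational weights, that is, actual datasets.

Some regularity is needed, since one real number can encode a whole dataset. A formulation is *tame* if its integrands and feasible sets are definable in an o-minimal expansion of the real field [19], [20]. This allows all finite expressions in arithmetic operations, $\exp$, $\log$, maxima, indicators of inequalities and analytic functions on compact boxes. Continuity is not required. A *tame family* consists of formulations with the same type and quantifiers that are jointly definable in a parameter $\kappa$. The softplus formulations of [1] are an example.

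## 4 Exact Formulations: From AUC to TPAUC

### 4.1 Challenges and Roadmap

A lower bound faces two obstacles. **(C1)** Optimizers may lie at kinks or jumps, or fail to exist, so the implicit function theorem does not apply. **(C2)** The natural guess that rank $r$ requires $r$ variables is false.

We count the negative (or positive) eigenvalues of the Hessian with respect to the data weights. Optimizing over $d$ variables can raise this count from $m$ to at most $d+(d+1)m$. A recursive construction attains this bound at every level.

### 4.2 The Number of Auxiliary Variables

**Theorem 1 (Exact Cost of Instance-Wise Reformulation).** *Let $\ell$ have interaction rank $r$, and let $h\ge2$.*

*(a) Suppose that, for some $\alpha,\beta$, there is an exact tame formulation of type $(d_1,\dots,d_h)$, or a tame family of this type whose gap tends to zero as $\kappa\to\infty$. Then*
$$r+1\le\prod_{j=1}^{h-1}(d_j+1).\tag{2}$$

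*(b) Suppose that $\ell$ is definable and (2) holds. Then AUC has an exact tame formulation of this type. So do OPAUC and TPAUC, after adding one and two variables respectively to the first block.*

**Corollary 1 (Classification of Losses).** *Let $\varphi$ be continuous on $[-1,1]$, and fix any $\alpha,\beta$. The following are equivalent for the loss $\varphi(s-t)$.*

1. *It has an exact tame formulation.*
2. *It has a tame family of formulations with vanishing gap.*
3. *$\varphi$ is an exponential polynomial: a finite sum $\sum_ip_i(x)e^{\lambda_ix}$ with complex polynomials $p_i$ and $\lambda_i\in\mathbb C$.*

*In particular, neither kind of formulation exists for the logistic and sigmoid losses, or for $(c-x)_+$ and $(c-x)_+^2$ with $0<c<1$. Neither exists for the 0-1 loss.*

The condition $c<1$ places the kink inside the range of margins.

**Remark 1.** For AUC with $1\le r<\infty$, a min-max formulation needs exactly $r+1$ variables. The squared loss therefore needs two, one fewer than in [2]. With unrestricted alternation the optimum is exactly $1+\lceil\log_2(r+1)\rceil$.

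**Remark 2.** The proof of (a) uses finitely many score values and never uses $d_h$. It therefore also applies when the last block has a variable for each distinct score. Per-instance weights of the kind used in [1] do not enlarge the class of admissible losses.

## 5 Approximate Formulations

### 5.1 One Formulation for All Losses

Let $\ell$ be monotone. The minimizing player summarizes the hard positives by $m$ weighted prototypes. The maximizing player tests this summary at one score:
$$P_m(\mu,\nu)=\inf_{\rho\in\mathcal M_m,\ a,b\in[0,1]}\ \sup_{\tau\in[0,1]}\big\{B(\mu_a,\delta_\tau)+B(\rho,\nu_b)-B(\rho,\delta_\tau)\big\}.\tag{3}$$
This formulation has type $(2m+2,1)$. Its payoff costs $O(m)$ per instance and is Lipschitz whenever $\ell$ is.

**Theorem 2 (Universality of Prototypes).** *Let $\ell$ be monotone with values in $[0,1]$, and let $0<\epsilon<1\le L$. Suppose that some formulation $\inf_{u\in U}\sup_{v\in V}$ has gap at most $\epsilon$, where $U\subset[0,1]^d$ and the payoff is $L$-Lipschitz in $u$ for the maximum norm. The set $V$ may be arbitrary, and tameness is not assumed. Then*
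$$R\le P_m\le R+13\epsilon\qquad\text{for}\qquad m=2\big\lceil d\log_2\lceil L/\epsilon\rceil\big\rceil\cdot\big\lceil\log_2(2/\epsilon)\big\rceil.$$

Thus a Lipschitz min-max formulation designed for one particular loss can save only logarithmic factors over (3).

### 5.2 The Optimal Gap for Convex Losses

Most solvers require a concave inner problem. An inf-sup formulation is *concave with $d$ dual variables* if its inner variable ranges over a convex subset of $\mathbb R^d$ and its payoff is concave in that variable.

**Theorem 3 (Inverse-Square Law).**

*(a) Let $\varphi$ be convex, nonincreasing and 1-Lipschitz. For every $m\ge1$, there is a formulation with $O(m)$ variables in total, Lipschitz integrands, a strongly concave quadratic inner problem, and gap $O\big((\alpha^{-2}+\beta^{-2})m^{-2}\big)$. The implied constants are absolute.*

*(b) Let $\varphi(x)=(c-x)_+$ with $0<c<1$. Every concave formulation with $d$ dual variables has gap at least $(1-c)/(64(d+1)^2)$, however many outer variables it has.*

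**Remark 3.** For the hinge loss, Bernstein polynomials of degree $m$ give a gap of order $m^{-1/2}$. The best polynomials of degree $m$ give order $m^{-1}$. Our construction is faster because its error is a product of two errors, one from each class.

### 5.3 Surrogate Approximation vs. Per-Instance Weights

We return to OPAUC with the loss $(1-s+t)^2$. Fix the number $n$ of negatives, with $0<\beta<1$ and $\beta n$ an integer. To permit per-instance variables, allow payoffs
$$\int F(u,v,s)\,d\mu(s)+\frac1n\sum_{j=1}^nG_j(u,v,t_j).$$
Let $\epsilon^*(d,\kappa)$ be the infimum of the gaps of such concave formulations with $d$ dual variables, when each $G_j$ has a $\kappa$-Lipschitz derivative in $t_j$.

**Theorem 4 (Bias vs. Variables).** *Let $1\le d\le n-2$, $\kappa\ge4/\beta$ and $c_\beta=\min\{1,1/\beta-1\}$. Then*
$$c_\beta^2\,\frac{n-d-1}{n\kappa}\ \le\ \epsilon^*(d,\kappa)\ \le\ \frac6{\beta^2}\,\frac{n-d+1}{n\kappa}.$$
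*The gap is zero with $n+1$ dual variables.*

**Remark 4.** Among concave formulations, the choice described in [1] is unavoidable. Even $n/2$ dual variables leave a bias of order $1/\kappa$, and an exact smooth formulation needs at least $n-1$. The upper bound combines the softplus and the weights of [1] in a jointly concave payoff.

## 6 Conclusion

The gap of a tame instance-wise formulation can be closed exactly when the loss has finite interaction rank, and (2) gives the cost. For other losses, prototypes are nearly optimal, and convex losses obey an inverse-square law. These results concern representation; we claim no convergence rate for training with the new formulations. We also leave open whether the one or two threshold variables in Thm. 1(b) can be saved.

## Appendix A: Proof of Lemma 1

We have $\mu_a=\alpha^{-1}\mu|_{[0,a)}+(1-\mu[0,a)/\alpha)\delta_a$. There are three cases.

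- If $e_+(a)=0$, then $\mu_a=\mu^\alpha$.
- If $\mu[0,a)>\alpha$, then $\mu_a-\mu^\alpha$ has positive mass $e_+(a)/\alpha$ below $a$ and an equal negative mass at $a$.
- If $\mu[0,a]<\alpha$, it has positive mass $e_+(a)/\alpha$ at $a$ and an equal negative mass above $a$.

In each case the positive part lies to the left of the negative part. This gives the claims for $\mu$. Reflection gives those for $\nu$. ∎

## Appendix B: Proofs for Section 4

We use the following standard facts [19], [20].

- A definable family of nonempty sets has a definable selection.
- Definable maps admit $C^2$ cell decompositions. A definable set of positive measure contains a box, and a definable null set has null closure.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- Suppose $W:X\times U\to\mathbb R$ is bounded and definable, and each $W(\cdot,u)$ is continuous. Then $U$ splits into finitely many cells $U_i$ such that $W$ is continuous on each $X\times U_i$ [19, Ch. 6, §2].

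For a definable function $w$ on an open set, let $\operatorname{ind}_-w$ be the largest number of negative eigenvalues of $\nabla^2w$ at a point near which $w$ is $C^2$. Define $\operatorname{ind}_+w$ using positive eigenvalues. Below, $\operatorname{ind}$ denotes either one, fixed throughout, and we use the same notation for quadratic forms. A limit of quadratic forms of index at most $m$ has index at most $m$.

### B.1 Step 1: Limits

**Lemma 2.** *Let $(g_t)_{0<t<1}$ be a definable family of functions on an open set, converging pointwise to $g$ as $t\downarrow0$. At almost every point, the first and second derivatives of $g_t$ exist for small $t$ and converge to those of $g$. Consequently $\operatorname{ind}g\le\sup_t\operatorname{ind}g_t$.*

*Proof.* Take a $C^2$ cell decomposition with $t$ as the last coordinate. It shows that almost every point has a neighborhood on which $g$, and all $g_t$ with small $t$, are $C^2$. There $\partial_ig_t(x)$ has a limit in $[-\infty,\infty]$.

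Suppose this limit exceeds $\partial_ig(x)$ on a set of positive measure. Then, for some $\eta,t_1>0$, the definable set
$$\{x:\ \partial_ig_t(x)>\partial_ig(x)+\eta\ \text{ for all }t<t_1\}$$
has positive measure, so it contains a box. Integrating along a segment of this box contradicts pointwise convergence. The opposite inequality is excluded in the same way.

So the first derivatives converge on a definable open set of full measure. Apply the same argument to them. Finally, $\operatorname{ind}g$ is attained on an open set, hence at a point where the Hessians converge. ∎

### B.2 Step 2: One Block of Variables

**Lemma 3 (Index Growth).** *Let $X\subset\mathbb R^k$ be an open box, $U\subset\mathbb R^d$ nonempty, and $W:X\times U\to\mathbb R$ bounded and definable. Suppose the functions $W(\cdot,u)$ have a common Lipschitz constant and index at most $m$. Then $\inf_uW$ and $\sup_uW$ have index at most $d+(d+1)m$.*

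*Proof.* By negation it suffices to treat $V=\inf_uW$, for both indices.

*Reduction to an attained minimum.* Split $U$ into cells over which $W$ is continuous. Each cell is definably homeomorphic to a Euclidean space, so it is exhausted by a definable increasing family of compact sets. Let $U_t$ be the union of these compact sets over the cells. Then $\min_{U_t}W\to V$ pointwise. By Lemma 2, we may assume the infimum is attained.

*A contact manifold.* Suppose that $V$ is $C^2$ with index greater than $d+(d+1)m$ on an open set. In particular $k>d$. Choose a definable minimizer $u(x)$. On a smaller open set it is $C^2$ of constant rank at most $d$. One of its fibers therefore contains a definable $C^2$ manifold $Z$ of codimension at most $d$, which we take to be a graph over a box. Let $u_0$ be the value of $u$ on $Z$, and put $w=W(\cdot,u_0)$. Then
$$w\ge V\ \text{ on }X,\qquad w=V\ \text{ on }Z.$$

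Let $\Omega$ be the open set of points near which $w$ is $C^2$. It has full measure. Let $D(x)$ be the set of limits of $\nabla w(y)$ as $y\to x$ in $\Omega$. This is a definable family of nonempty compact sets. Each $x\in Z$ minimizes $w-V$. Clarke's Fermat rule and gradient formula [21, Prop. 2.3.2, Thm. 2.5.1] therefore give
$$\nabla V(x)\in\operatorname{conv}D(x).\tag{4}$$

*Limiting gradients.* Let $p$ be any definable selection of $D$ on $Z$. Choose definably $y_t(x)\in\Omega$ with
$$|y_t(x)-x|+|\nabla w(y_t(x))-p(x)|<t.$$
On $Z$ we have $y_t\to\mathrm{id}$, $w\circ y_t\to V$ and $\nabla w\circ y_t\to p$. Apply Lemma 2 to these three limits, in coordinates on $Z$. For almost every $x\in Z$ and all $\xi\in T_xZ$, the vector $\xi_t=Dy_t(x)\xi$ satisfies
$$\xi_t\to\xi,\qquad\langle\nabla w(y_t),\xi_t\rangle\to\langle\nabla V(x),\xi\rangle,\qquad\nabla^2w(y_t)\xi_t\to Dp(x)\xi.$$
Hence, for almost every $x\in Z$:

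(i) $p(x)-\nabla V(x)$ is orthogonal to $T_xZ$.

(ii) The form $\xi\mapsto\langle Dp(x)\xi,\xi\rangle$ on $T_xZ$ has index at most $m$, because it is the limit of $\langle\nabla^2w(y_t)\xi_t,\xi_t\rangle$.

*Combining $d+1$ gradients.* Apply (i) to a selection that violates the orthogonality wherever some element of $D(x)$ does. It follows that $D(x)\subset\nabla V(x)+(T_xZ)^\perp$ for almost every $x\in Z$. This affine space has dimension at most $d$. By (4), Carathéodory's theorem and definable selection, on an open part of $Z$ we can write
$$\nabla V=\sum_{i=0}^d\lambda_ip_i.$$
Here the $p_i$ are $C^1$ definable selections of $D$, and the $\lambda_i\ge0$ are $C^1$ with sum one. Differentiating along $\xi\in T_xZ$ gives
$$\langle\nabla^2V\,\xi,\xi\rangle=\sum_i\lambda_i\langle Dp_i\,\xi,\xi\rangle+\sum_i(D\lambda_i\,\xi)\langle p_i,\xi\rangle.$$
The last sum vanishes by (i), since $\sum_iD\lambda_i=0$. By (ii), at almost every point the first sum has index at most $(d+1)m$. Restricting to $T_xZ$ lowers an index by at most $d$. This contradicts the assumption on $V$. ∎

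### B.3 Step 3: Proof of Theorem 1(a)

Take any finite $q$ with $1\le q\le r$, and scores for which $A=[\bar\ell(s_i,t_j)]_{i,j\le q}$ is invertible. For $x,y\in(0,1/q)^q$, let
$$\mu^{(x)}=\delta_0+\sum_ix_i(\delta_{s_i}-\delta_0),\qquad\nu^{(y)}=\delta_0+\sum_jy_j(\delta_{t_j}-\delta_0).$$
Pad these measures as in (1). The risk is then $x^\top Ay$ plus an affine function, so both of its indices equal $q$.

The payoff is affine in $(x,y)$, with bounded definable coefficients. All partial values of the game are therefore bounded, definable and uniformly Lipschitz in $(x,y)$. Optimizing the last block gives a convex or a concave function, so one of the two indices is zero. Track that index. By Lemma 3, block $j$ multiplies the bound on $\operatorname{ind}+1$ by at most $d_j+1$. Thus
$$\operatorname{ind}\mathrm{Val}+1\le\prod_{j<h}(d_j+1).$$
By Lemma 2, this bound passes to the limit of a tame family. Hence $q+1$ is at most the product, which proves (2). ∎

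### B.4 Step 4: Proof of Theorem 1(b)

A finite choice can be merged into a block at no cost: replace the block's bounded feasible set by disjoint translates.

**Lemma 4.** *Let $h\ge1$ and $P=\prod_{j<h}(d_j+1)$. On any bounded set, $q(y,z)=\sum_{i=1}^{P-1}y_iz_i$ is the value of a game of type $(d_1,\dots,d_h)$ whose payoff is affine in $(y,z)$. Its coefficients and feasible sets are bounded and semialgebraic. Either player may move first.*

*Proof.* We induct on $h$. For $h=1$ we have $q=0$. Negating both $y$ and the payoff exchanges the players, so it suffices to start with a minimum.

Write $d=d_1$ and $P=(d+1)P'$. Since $P-1=d+(d+1)(P'-1)$, we can split
$$q=\sum_{i=1}^dy_iz_i+\sum_{i=0}^dq_i,$$
where each $q_i$ is a sum of $P'-1$ of the products. Choose constants $K,K'$ such that
$$\lambda_i=(z_i+K)/K'\quad(1\le i\le d),\qquad\lambda_0=1-\sum_{i=1}^d\lambda_i$$
are all positive and bounded away from zero. Put $g_0=q_0/\lambda_0$ and $g_i=K'y_i+q_i/\lambda_i$. With $u_0=0$ and $(u_1,\dots,u_d)$ in a large box,
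$$q+K\sum_{i=1}^dy_i=\sum_{i=0}^d\lambda_ig_i=\min_u\max_{0\le i\le d}\Big\{g_i-u_i+\sum_{j=1}^d\lambda_ju_j\Big\}.\tag{5}$$
Indeed, the $\lambda$-average of the expressions in braces is always $\sum_i\lambda_ig_i$. The choice $u_i=g_i-g_0$ makes them all equal.

It remains to represent
$$q_i(y,z)/\lambda_i=\lambda_i\,q_i(y/\lambda_i,z/\lambda_i).$$
Apply the induction hypothesis at the bounded argument $(y,z)/\lambda_i$, with the maximizer moving first. Multiply the payoff by $\lambda_i>0$. A payoff $\langle w,(y,z)/\lambda_i\rangle+w_0$ becomes $\langle w,(y,z)\rangle+w_0\lambda_i$, which is affine in $(y,z)$. The other terms in (5) are affine for fixed $u$. Merge the choice of $i$ into the second block. ∎

A definable loss of finite interaction rank can be written as
$$\ell(s,t)=\phi_0(s)+\psi_0(t)+\sum_{i=1}^r\phi_i(s)\psi_i(t).$$
The factors are linear combinations of constants and sections of $\ell$, so they are bounded and definable. By Lemma 1, with $K=4\|\ell\|_\infty/(\alpha\beta)$,
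$$|B(\mu_a,\nu_b)-R|\le K\big(e_+(a)+e_-(b)\big).$$
Therefore
$$R=\min_{a,b}\big\{B(\mu_a,\nu_b)+K(e_+(a)+e_-(b))\big\}.$$

Apply Lemma 4 with $y_i=\int\phi_i\,d\mu_a$ and $z_i=\int\psi_i\,d\nu_b$, setting unused coordinates to zero. Add the terms in $\phi_0,\psi_0$ to the payoff, and put $a,b$ in the first block. The penalty is a maximum of nine instance-wise expressions, and this choice joins the second block. If $\alpha=1$, fix $a=1$. If $\beta=1$, fix $b=0$. ∎

### B.5 Proof of Corollary 1

An exponential polynomial has finite rank and is definable on $[-1,1]$. By Thm. 1, it remains to show that finite rank forces this form. We recall the classical argument for the Levi-Civita equation.

The functions $\varphi(\cdot-t)$ on $[0,1]$, for $t\in[0,1]$, span a finite-dimensional space $E$. For $\chi\in C_c^\infty(0,1)$, the function $T\chi=\int\varphi(\cdot-t)\chi(t)\,dt$ is smooth and lies in $E$. The range of $T$ is dense in $E$, so it equals $E$. Since $(T\chi)'=T\chi'$, differentiation preserves $E$.

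By the Cayley–Hamilton theorem, $\varphi$ solves one linear differential equation with constant coefficients on all the intervals $[-t,1-t]$. Hence it is an exponential polynomial.

None of the listed continuous losses extends to an entire function. The 0-1 loss has invertible triangular submatrices of every size, so its interaction rank is infinite. ∎

## Appendix C: Proof of Theorem 2

### C.1 Step 1: A Coloring of Datasets

Let $N=\lceil L/\epsilon\rceil^d$. Cover $[0,1]^d$ by $N$ cubes of side $\epsilon/L$, and choose a point of $U$ in each cube that meets $U$. Let $W_u(\mu,\nu)$ be the inner supremum on the padded data (1). It is convex in $(\mu,\nu)$ and at least $B(\mu,\nu)-\epsilon$.

For each pair $(\mu,\nu)$, some chosen $u$ satisfies $W_u(\mu,\nu)\le B(\mu,\nu)+2\epsilon$. Use one such $u$ as the *color* of the pair. Suppose $(\mu,\nu)$ and $(\mu',\nu')$ have the same color. Convexity at their midpoint gives
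$$B\Big(\frac{\mu+\mu'}2,\frac{\nu+\nu'}2\Big)-\epsilon\le\frac{B(\mu,\nu)+B(\mu',\nu')}2+2\epsilon.$$
By bilinearity, this says
$$B(\mu-\mu',\nu-\nu')\ge-12\epsilon.\tag{6}$$

### C.2 Step 2: Compressing Half of the Mass

Fix $\nu^\beta$, and define
$$H(\sigma)=\sup_{\pi\in\mathcal M}B(\sigma,\pi-\nu^\beta).$$
This functional is nonnegative and sublinear. It is at most $2$ on differences of probability measures. Put $k=2\lceil\log_2N\rceil$.

**Lemma 5.** *For every $\mu\in\mathcal M$ there are $\rho\in\mathcal M_k$ and $\mu'\in\mathcal M$ with $H(\mu-\frac12\rho-\frac12\mu')\le6\epsilon$.*

*Proof.* Suppose not. For $S=(s_1,\dots,s_k)\in(\operatorname{supp}\mu)^k$, let $K_S$ be the set of probability measures on $\operatorname{supp}\mu$ that give mass at least $1/2$ to $\{s_1,\dots,s_k\}$. This set is compact and convex, and $H(\mu-\zeta)>6\epsilon$ for all $\zeta\in K_S$. The minimax theorem gives $\pi_S\in\mathcal M$ with
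$$B(\mu-\zeta,\pi_S-\nu^\beta)>6\epsilon\qquad\text{for all }\zeta\in K_S.\tag{7}$$

Let $\mu_S=\frac1k\sum_i\delta_{s_i}$, and give $S$ the color of $(\mu_S,\pi_S)$. Under $\mu^{\otimes k}$, some color class $\mathcal A$ has probability at least $1/N$. Choose $I\subset\{1,\dots,k\}$ and $z\in(\operatorname{supp}\mu)^I$, with $|I|$ maximal, such that
$$\Pr(S_I=z\mid\mathcal A)\ge2^{|I|}\mu^{\otimes I}(z).$$
The empty set qualifies. The left side is at most $N\mu^{\otimes I}(z)$, so $|I|\le k/2$.

Draw $S,S'$ independently, each conditioned on lying in $\mathcal A$ and on having the coordinates $z$ in $I$. For $i\notin I$, let $\theta_i$ be the resulting law of the $i$-th coordinate. Maximality of $I$ gives $\theta_i\le2\mu$. Therefore
$$\zeta=\tfrac12\delta_{s_i}+\tfrac12(2\mu-\theta_i)$$
belongs to $K_S$. Since $\mu-\zeta=\frac12(\theta_i-\delta_{s_i})$, inequality (7) and independence give
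$$\mathbb E\,B(\delta_{s_i'}-\delta_{s_i},\pi_S-\nu^\beta)>12\epsilon.$$
Adding the same inequality with $S$ and $S'$ exchanged yields
$$\mathbb E\,B(\delta_{s_i}-\delta_{s_i'},\pi_S-\pi_{S'})<-24\epsilon.$$
For $i\in I$ the left side is zero. Averaging over $i$ gives $\mathbb E\,B(\mu_S-\mu_{S'},\pi_S-\pi_{S'})<-12\epsilon$, which contradicts (6). ∎

### C.3 Step 3: Iteration

By Lemma 1, quantile thresholds are optimal in (3) for all $\rho$ and $\tau$ at once. Hence
$$P_m-R=\inf_{\rho\in\mathcal M_m}H(\mu^\alpha-\rho)\ge0.$$
Start from $\zeta_0=\mu^\alpha$ and apply Lemma 5 repeatedly. This gives $\rho_j\in\mathcal M_k$ and $\zeta_{j+1}\in\mathcal M$ with $H(\zeta_j-\frac12\rho_j-\frac12\zeta_{j+1})\le6\epsilon$. Let $J=\lceil\log_2(2/\epsilon)\rceil$ and
$$\rho=\sum_{j<J}2^{-j-1}\rho_j+2^{-J}\rho_0\in\mathcal M_{kJ}.$$
Telescoping and sublinearity give
$$H(\mu^\alpha-\rho)\le6\epsilon\sum_{j<J}2^{-j}+2^{-J}H(\zeta_J-\rho_0)\le13\epsilon.\qquad∎$$

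## Appendix D: Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3(a)

Up to an affine function, $\varphi(x)=\int(c-x)_+\,\varphi''(dc)$. Here $\varphi''$ is a nonnegative measure of mass at most one. Also $(c-s+t)_+=\int\mathbf 1\{s\le z<t+c\}\,dz$. For signed measures $\sigma,\sigma'$ of mass zero, it follows that
$$B(\sigma,\sigma')=-\iint C_\sigma(z)\,C_{\sigma'}(z-c)\,dz\,\varphi''(dc).\tag{8}$$
This has two consequences:
$$|B(\sigma,\sigma')|\le\tfrac12\|C_\sigma\|_2^2+\tfrac12\|C_{\sigma'}\|_2^2,\qquad B(\mu_a,\nu_b)\ge R.\tag{9}$$
For the second, expand around $(\mu^\alpha,\nu^\beta)$. The two linear terms are nonnegative by Lemma 1. The cross term is nonnegative by Lemma 1 and (8).

**Lemma 6.** *For $m=2^J$ there is a continuous piecewise linear map $\Psi:[0,1]\to\mathbb R^D$, with $D=O(m)$, such that every $\sigma$ of mass zero satisfies*
$$\|C_\sigma\|_2^2\le|\Psi\sigma|^2+O(m^{-2})\|\sigma\|^2,\qquad\text{where }\ \Psi\sigma=\int\Psi\,d\sigma.$$

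*Proof.* The theorem of Kashin, Garnaev and Gluskin [16] gives, for $1\le k<n$, a subspace $E\subset\mathbb R^n$ of codimension at most $k$ on which $|x|\le\theta\|x\|_1$. Here $\theta^2=O(\log(en/k)/k)$. If $Q$ is the orthogonal projection onto $E^\perp$, every $x\in\mathbb R^n$ satisfies
$$|x|\le(1+\theta\sqrt n)|Qx|+\theta\|x\|_1.$$
So some matrix $A$ with $k$ rows satisfies $|x|^2\le|Ax|^2+2\theta^2\|x\|_1^2$ for all $x$.

Expand $C_\sigma$ in the Haar basis. Its mean is $\int(1-s)\,d\sigma$. Its coefficients $x^j\in\mathbb R^{2^j}$ at level $j$ are $\sigma$-integrals of nonoverlapping tent functions of height at most $2^{-j/2}$. Hence $\|x^j\|_1\le2^{-j/2}\|\sigma\|$. Build $\Psi$ as follows.

- Keep the mean and all levels $j\le J$.
- Discard the levels $j>2J$, at a cost of at most $m^{-2}\|\sigma\|^2$.
- At level $J+i$, with $1\le i\le J$, keep $Ax^{J+i}$ for $k=\lceil m2^{-i/2}\rceil$. The cost is $O\big((1+i)2^{-i/2}m^{-2}\big)\|\sigma\|^2$.

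Summing the dimensions and the costs proves the lemma. ∎

Round $m$ up to a power of two. Minimize over $a,b\in[0,1]$ and $\rho,\pi\in\mathcal M_{D+1}$, and then maximize over $v,w$ in a sufficiently large ball, the payoff
$$B(\mu_a,\pi)+B(\rho,\nu_b)-B(\rho,\pi)+\langle v,\Psi\sigma\rangle+\langle w,\Psi\sigma'\rangle-\tfrac12|v|^2-\tfrac12|w|^2,$$
where $\sigma=\mu_a-\rho$ and $\sigma'=\nu_b-\pi$. This payoff is instance-wise. Its inner maximum equals
$$B(\mu_a,\nu_b)-B(\sigma,\sigma')+\tfrac12|\Psi\sigma|^2+\tfrac12|\Psi\sigma'|^2.$$
We have $\|\sigma\|\le3/\alpha$ and $\|\sigma'\|\le3/\beta$. By (9) and Lemma 6, the inner maximum is always at least $R-O((\alpha^{-2}+\beta^{-2})m^{-2})$.

Conversely, take quantile thresholds. Carathéodory's theorem gives $\rho,\pi\in\mathcal M_{D+1}$ with $\Psi\sigma=\Psi\sigma'=0$. The inner maximum is then at most $R+O(m^{-2})$. ∎

### D.2 An Antipodal Lemma

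Write $\Delta_\xi T=T(\xi)+T(-\xi)-2T(0)$.

**Lemma 7.** *Let $T$ be continuous on $[-1,1]^n$, with $|\inf_u\sup_v\Phi(u,v,\xi)-T(\xi)|\le\epsilon$ for all $\xi$. Suppose $v$ ranges over a convex subset of $\mathbb R^d$, and $\Phi$ is concave in $v$ and continuous in $\xi$. For every $\epsilon'>\epsilon$ there are $u,v,\xi$ with*
$$\sum_j\xi_j=0,\qquad|\xi|^2\ge n-d-1,\qquad\Delta_\xi T\le\Delta_\xi\Phi(u,v,\cdot)+4\epsilon'.$$

*Proof.* Fix $u$ with $\sup_v\Phi(u,v,0)\le T(0)+\epsilon'$.

For $x$ on the unit sphere $S^{d+1}\subset\mathbb R^{d+2}$, cut $[0,n]$ into consecutive intervals of lengths $nx_i^2$. Give the $i$-th interval the sign of $x_i$. Let $\xi_j(x)$ be the integral of this sign function over $[j-1,j]$. The map $\xi$ is continuous and odd. There are $d+1$ cuts, so at least $n-d-1$ of its coordinates are $\pm1$.

For each $x$, some $v$ satisfies $\Phi(u,v,\xi(x))>T(\xi(x))-\epsilon'$, and the same $v$ works near $x$. A partition of unity and concavity give a continuous map $v(x)$ with this property everywhere.

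Apply the Borsuk–Ulam theorem to $x\mapsto(v(x),\sum_j\xi_j(x))\in\mathbb R^{d+1}$. It gives $x$ with $v(x)=v(-x)$ and $\sum_j\xi_j(x)=0$. Combining the inequalities at $\xi(x)$, $-\xi(x)$ and $0$ proves the claim. ∎

### D.3 Proof of Theorem 3(b)

Let $n=2(d+1)$ and $t_j=j(1-c)/n$. Define
$$\pi_\xi=\frac1{2n}\sum_{j=1}^n\big[(1+\xi_j)\delta_{t_{j-1}}+(1-\xi_j)\delta_{t_j}\big].$$
Let $\mu$ be $\pi_\xi$ shifted by $c$, let $\nu=\pi_{-\xi}$, and pad as in (1). By (8), the risk $T(\xi)$ is an affine function plus
$$\|C_{\pi_\xi-\pi_0}\|_2^2=\frac{(1-c)|\xi|^2}{4n^3}.$$
Every instance-wise payoff is affine in $\xi$, so $\Delta_\xi\Phi=0$. Lemma 7, with $|\xi|^2\ge n/2$, gives $4\epsilon\ge(1-c)/(4n^2)$. ∎

### D.4 Proof of Theorem 4

*Lower bound.* Put all positive scores at $1/2$. Let $t_j=1/2+\delta\xi_j$, where $\delta=2c_\beta/\kappa\le1/2$. The risk $T(\xi)$ is the average of the $\beta n$ largest numbers $(1+\delta\xi_j)^2$, so $T(0)=1$.

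If $\sum_j\xi_j=0$, the weights $(1\pm c_\beta\xi_j)/n$ lie in $[0,1/(\beta n)]$ and sum to one. Therefore
$$T(\pm\xi)\ge\frac1n\sum_j(1\pm c_\beta\xi_j)(1\pm2\delta\xi_j)=1+\frac{2c_\beta\delta|\xi|^2}n.$$
Smoothness gives $\Delta_\xi\Phi\le\kappa\delta^2|\xi|^2/n$. For every $\epsilon'$ greater than the gap, Lemma 7 now gives
$$4\epsilon'\ge(4c_\beta\delta-\kappa\delta^2)\frac{|\xi|^2}n\ge\frac{4c_\beta^2}\kappa\cdot\frac{n-d-1}n.$$

*Upper bound.* Let $\bar s$ be the mean of $\mu$. Let $A(a)$ be the average of the $\beta n$ largest numbers $(1-a+t_j)^2$. Then $R=\operatorname{Var}\mu+A(\bar s)$, and $A$ is 4-Lipschitz on $[0,1]$. With the threshold formula for top-$k$ averages [8],
$$R=\min_{a\in[0,1],\,b\in[0,4]}\Big\{\int(s-a)^2d\mu+4|a-\bar s|+b+\frac1{\beta n}\sum_j\big[(1-a+t_j)^2-b\big]_+\Big\}.$$

Write $4|a-\bar s|=\max_{|v_0|\le4}v_0(a-\bar s)$. For $d-1$ of the negatives, use $[x]_+=\max_{0\le v_j\le1}v_jx$. For the others, replace $[x]_+$ by $\omega^{-1}\log(1+e^{\omega x})$, with $\omega=\beta\kappa/8$.

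The payoff is affine in its $d$ dual variables, and $|\partial_t^2G_j|\le(4\omega+2)/\beta\le\kappa$. The gap is at most
$$\frac{n-d+1}{\beta n}\cdot\frac{\log2}\omega\le\frac6{\beta^2}\,\frac{n-d+1}{n\kappa}.$$
With $d=n+1$, no softplus remains and the gap is zero. ∎
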